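# Sinkhorn Drifting Identifies the Target at a Finite Batch Size for Subquadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn drifting is justified by the definiteness and convexity of the Sinkhorn divergence, but training on minibatches descends a different functional. When the repulsive term uses an independent batch, this functional is the entropic minibatch energy distance. We study it for the costs $|x-y|^s$ on a compact subset of $\mathbb R^d$, with converged Sinkhorn couplings. For $0<s<2$, once the batch size $n$ exceeds a threshold independent of the two distributions, the minibatch loss is strictly convex in the model and lies within a *factor* $1\pm O(1/n)$ of the Sinkhorn divergence. Its unique minimizer is therefore exactly the target. For $1\le s<2$ on a convex body, a mean drift that vanishes on the domain identifies the target, and the mean dynamics with annealed noise converges to it at fixed batch size and temperature $\tau$. The range of exponents is sharp: for $s\ge2$, the loss takes negative values at every $n\ge2$, already on a segment. In fixed dimension the threshold is at most exponential in $1/\tau$, and it is polynomial for densities bounded below on a ball. Finally, we solve entropic transport in closed form for a log-cosh cost on the line, and show that this cost gives a definite loss at every batch size.

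## 1 Introduction

Drifting models [1] train a one-step generator by moving its samples toward the data and away from other generated samples. He et al. [2] replace the softmax weights of this update by Sinkhorn couplings. The population drift is then the Wasserstein gradient of the Sinkhorn divergence $S_\tau$, which is definite and convex by a theorem of Feydy et al. [3]. For smooth positive densities, a vanishing drift therefore forces the model $q$ to equal the target $p$.

Training never evaluates this population drift. It couples batches of $n$ samples and averages over many steps. If the negative samples form an independent batch, as Algorithm 1 of [2] permits and W-Flow [4] prescribes, the mean update descends

$$S_{\tau,n}(q,p)=\mathbb E\,\mathrm{OT}_\tau(\hat q,\hat p)-\tfrac12\mathbb E\,\mathrm{OT}_\tau(\hat q,\hat q')-\tfrac12\mathbb E\,\mathrm{OT}_\tau(\hat p,\hat p'),\tag{1}$$

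where $\hat q,\hat q',\hat p,\hat p'$ are independent empirical measures of size $n$. The guarantee that training needs is thus the theorem of [3] for $S_{\tau,n}$.

This question predates drifting. Up to the way the entropy enters, (1) is the minibatch energy distance of Salimans et al. [5]. They asserted its definiteness on the grounds that transport is a metric between batches, but energy distances require negative type [6]. Fatras et al. [7] listed the positivity of debiased minibatch losses as an open question. They later reported negative values for unregularized Wasserstein losses of order at least two [8]. Sample-complexity bounds [2, 9, 10] cannot decide the matter, because they are additive. An error of $C/n$ leaves the sign of $S_{\tau,n}$ undetermined on a whole neighborhood of the target.

We answer the question for large batches and all power costs $|x-y|^s$ on a compact domain with nonempty interior: *$S_{\tau,n}$ is definite for all large $n$ if and only if $s<2$.* In that range it is also strictly convex, and its error relative to $S_\tau$ is $O(1/n)$ uniformly over all pairs of distributions (Theorem 3.1 and Proposition 4.1). The Laplacian kernel of [1] and the Gaussian kernel of [2] both give definite population divergences, but only the first keeps this property under minibatching.

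For $1\le s<2$ on a convex body, we deduce exact identifiability from the mean drift, and global convergence when vanishing noise is added (Section 3.2). We also show that for a smoothed absolute-value cost on the line, entropic transport does have negative type, so that no threshold is needed (Section 3.3).

## 2 Background and Notations

### 2.1 Entropic OT and Sinkhorn divergence

Except in Section 3.3 and Appendix F, $\Omega\subset\mathbb R^d$ is compact with diameter at most $1$, $c(x,y)=|x-y|^s$, and $0<\tau\le1$. A dilation reduces any compact set and temperature to this case. For $\alpha,\beta\in\mathcal P(\Omega)$, set

$$\mathrm{OT}_\tau(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\tau\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$

$$S_\tau(\alpha,\beta)=\mathrm{OT}_\tau(\alpha,\beta)-\tfrac12\mathrm{OT}_\tau(\alpha,\alpha)-\tfrac12\mathrm{OT}_\tau(\beta,\beta).$$

We use the following standard facts [3]. The optimal plan has density $\rho(x,y)=e^{(f(x)+g(y)-c(x,y))/\tau}$ with respect to $\alpha\otimes\beta$. The potentials are determined, up to opposite constants, by the Sinkhorn equations

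$$\int\rho(x,y)\,d\beta(y)=1,\qquad\int\rho(x,y)\,d\alpha(x)=1,\tag{2}$$

which we impose at every point of $\Omega$. One has $\mathrm{OT}_\tau=\int f\,d\alpha+\int g\,d\beta$, and one may take $f=g$ when $\alpha=\beta$. The cost $\mathrm{OT}_\tau$ is convex in each argument, with first variations $f$ and $g$.

For $0<s<2$, put $\gamma=\min(s,1)$. On $\Omega$,

$$0\le c\le1,\qquad|c(x,y)-c(x',y)|\le2|x-x'|^\gamma.\tag{3}$$

By (2), the potentials have oscillation at most $1$ and the same modulus of continuity. Hence

$$|\mathrm{OT}_\tau(\alpha,\beta)-\mathrm{OT}_\tau(\alpha',\beta)|\le2W_1(\alpha,\alpha')^\gamma.\tag{4}$$

We measure signed measures in the negative Sobolev norm

$$\|\sigma\|^2=\int|\hat\sigma(\xi)|^2w(\xi)\,d\xi,\qquad w(\xi)=(1+|\xi|^2)^{-m},\qquad m=\frac{d+s}2,$$

where $\hat\sigma$ is the Fourier transform. This norm is dual to that of $H^m(\mathbb R^d)$ and metrizes weak convergence on $\mathcal P(\Omega)$. The letter $C$ denotes constants depending only on $d$ and $s$.

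### 2.2 Minibatch drift field

Draw independent batches $X,X'\sim q^{\otimes n}$ and $Y\sim p^{\otimes n}$. Let $P^+$ and $P^-$ be the doubly stochastic Sinkhorn matrices coupling $X$ to $Y$ and to $X'$. For $1\le s<2$, the *mean drift* is

$$V_{q,p}(x)=\mathbb E\Big[-\sum_jP^+_{1j}\nabla_xc(x,Y_j)+\sum_jP^-_{1j}\nabla_xc(x,X'_j)\ \Big|\ X_1=x\Big],$$

with $\nabla_xc=0$ on the diagonal. Conditioning means substituting $x$ for $X_1$. For the cost $\frac12|x-y|^2$, the same formula averages the field $P^+Y-P^-X'$ of [2]. For $s=1$, it averages unit displacement vectors.

Since (1) is a polynomial in $q$, its first variation is

$$\phi_q(x)=n\,\mathbb E\big[\mathrm{OT}_\tau(\hat q,\hat p)-\mathrm{OT}_\tau(\hat q,\hat q')\mid X_1=x\big].$$

Moving $X_1$ changes one row of each cost matrix. So by (3), $\phi_q$ is Lipschitz on $\Omega$ with oscillation at most $2$. The envelope theorem and dominated convergence give $V_{q,p}=-\nabla\phi_q$ away from the atoms of $p$ and $q$.

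## 3 The Sinkhorn Divergence at a Finite Batch Size

### 3.1 Definiteness and convexity

Let $\ell=\tau^{1/\gamma}$. Call $\alpha\in\mathcal P(\Omega)$ *$\kappa$-spread* if $\alpha(B(x,\ell))\ge\kappa>0$ for every $x\in\Omega$. On a ball, a density bounded below is $\kappa$-spread with $\kappa$ of order $\ell^d$. Atoms and lower-dimensional domains are allowed.

**Theorem 3.1.** *Let $0<s<2$. There is $C=C(d,s)$ such that the statements below hold in each of two settings:*

- ***(A)** $\mathcal Q=\mathcal P(\Omega)$ and $N=e^{C/\tau}$.*
- ***(B)** $\Omega$ is connected, $\mathcal Q$ is the set of $\kappa$-spread measures, and $N=(2/(\kappa\tau))^C$.*

*Let $p\in\mathcal Q$ and $n\ge2N$.*

1. *(Convexity) The map $q\mapsto S_{\tau,n}(q,p)-(1-N/n)S_\tau(q,p)$ is convex on $\mathcal Q$, and $S_{\tau,n}(\cdot,p)$ is strictly convex there.*
2. *(Relative error) For every $q\in\mathcal Q$,*
$$|S_{\tau,n}(q,p)-S_\tau(q,p)|\le\frac Nn\,S_\tau(q,p).$$
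3. *(Definiteness) For every $q\in\mathcal P(\Omega)$, whether or not it lies in $\mathcal Q$,*
$$S_{\tau,n}(q,p)\ge\tfrac12S_\tau(q,p)\ge N^{-1}\|q-p\|^2.$$

The idea of the proof is to compare second derivatives. In a direction $\sigma$, that of $S_\tau$ dominates a multiple of $\iint k(x-y)\,d\sigma\,d\sigma$, where $k(x)=e^{-|x|^s/\tau}$. In a batch, each sample has mass $1/n$ and affects its own normalization. This creates corrections involving $k^2/n$, $k^3/n^2$, and so on.

For a Gaussian kernel, $k^2$ has much heavier Fourier tails than $k$, and a factor $1/n$ cannot compensate. For $s<2$, all powers of $k$ have Fourier tails of the same order $w$. To control all corrections together, we treat the positions of two samples as variables and solve the Sinkhorn equations in a Banach algebra of kernels in those variables. Appendices A–C give the proof.

Several ingredients have precedents. Implicit-function arguments for scalar Sinkhorn potentials appear in [11], and the population Hessian is studied in [12]. The algebra rests on the classical inequality $w*w\le Cw$; see [13] for its use with reproducing kernels. The averaging step is Lindeberg's replacement method.

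**Remark 3.2.** Theorem 3.1 also holds for $c=\frac12|x-y|^2+\varepsilon|x-y|$ with $0<\varepsilon\le\frac12$. Here one takes $s=1$ in the definitions of $\ell$ and $\|\cdot\|$, and $C$ depends on $\varepsilon$ (see the end of Appendix C). An arbitrarily small linear term thus repairs the quadratic cost.

### 3.2 Identity and convergence

In this subsection $1\le s<2$, and $\Omega$ is convex with nonempty interior. The first consequence is a finite-batch counterpart of the identity proposition of [2].

**Proposition 3.3.** *In either setting of Theorem 3.1, let $p,q\in\mathcal Q$ and $n\ge2N$. Then*

$$S_\tau(q,p)\le2\,\|V_{q,p}\|_{L^\infty(\Omega)}\,W_1(q,p).$$

*In particular, if $V_{q,p}=0$ Lebesgue-almost everywhere on $\Omega$, then $q=p$.*

*Proof.* Theorem 3.1 and $S_{\tau,n}(p,p)=0$ give $\frac12S_\tau(q,p)\le S_{\tau,n}(q,p)\le\int\phi_q\,d(q-p)$. On a convex body, the Lipschitz constant of $\phi_q$ is $\|V_{q,p}\|_{L^\infty(\Omega)}$. ∎

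Convexity also lets us apply the mean-field Langevin argument of [14, 15]. Add reflected Brownian noise of decreasing intensity to the particles, so that their density solves

$$\partial_tq_t+\nabla\cdot(q_tV_{q_t,p})=\lambda_t\Delta q_t,\qquad\lambda_t=\frac3{\log(2+t)},\tag{5}$$

with zero flux through $\partial\Omega$.

**Proposition 3.4.** *Fix $\tau$ and a batch size $n\ge2N$, with $N$ as in setting (A). For every $p\in\mathcal P(\Omega)$ and every initial probability density in $L^2(\Omega)$, the weak solution of (5) converges weakly to $p$ as $t\to\infty$.*

The proof is in Appendix D. The batch size does not grow with the desired accuracy, and no residual bias remains in the limit.

### 3.3 A cost for which every batch size works

On the line, for any $\tau>0$, consider the cost

$$c(x,y)=\tau\log\cosh\frac{x-y}\tau,$$

which differs from $|x-y|$ by at most $\tau\log2$. For a compactly supported probability measure $\alpha$, define

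$$M_\alpha(\xi)=\int\frac{d\alpha(x)}{e^{2x/\tau}-i\xi},\qquad\xi\in\mathbb R.$$

**Theorem 3.5.** *For this cost at temperature $\tau$ and compactly supported probability measures on $\mathbb R$,*

$$\mathrm{OT}_\tau(\alpha,\beta)=-\frac\tau{2\pi}\int_{\mathbb R}(M_\alpha+\overline{M_\beta})\log(M_\alpha+\overline{M_\beta})\,d\xi-\int x\,d(\alpha+\beta)(x)-\tau\log2.\tag{6}$$

*The function $\sqrt{S_\tau}$ is a metric that embeds isometrically in a Hilbert space. For every $n\ge1$,*

$$S_{\tau,n}(q,p)=\frac\tau{4\pi}\int_{\mathbb R}\int_0^\infty\big|\mathbb Ee^{-rM_{\hat q}(\xi)}-\mathbb Ee^{-rM_{\hat p}(\xi)}\big|^2\,\frac{dr}{r^2}\,d\xi,\tag{7}$$

*and this vanishes only if $q=p$.*

For the quadratic cost, by contrast, $\sqrt{S_\tau}$ violates the triangle inequality [12]. The proof, in Appendix F, recognizes Sinkhorn scaling as a Wiener–Hopf factorization, the device that solves Chandrasekhar's $H$-equation [16].

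By the Cramér–Wold theorem, averaging (7) over one-dimensional projections gives a sliced loss on compactly supported measures that is definite in every dimension, at every temperature and batch size.

## 4 Computational tradeoff

Changing the exponent leaves the size of the Sinkhorn problems and the inference procedure unchanged. The price of Theorem 3.1 is its batch threshold. The next result, proved in Appendix E, shows that the restriction $s<2$ is necessary, and that the exponential threshold of setting (A) cannot be avoided in general.

**Proposition 4.1.**

1. *Let $s\ge2$ and let $\Omega$ contain a segment. For every $\tau$ and every $n\ge2$, there are $p,q\in\mathcal P(\Omega)$ with $S_{\tau,n}(q,p)<0$.*
2. *Let $1\le s<2$, $d\ge3$, and let $\Omega$ be a ball of diameter $1$. Fix $0<b<2$. For all sufficiently small $\tau$, the loss $S_{\tau,n}$ with $n=\lceil e^{b/\tau}\rceil$ takes negative values.*

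In the situation of part 2, the batch size beyond which the loss is always definite is therefore $e^{\Theta(1/\tau)}$. The counterexamples are close to a Dirac mass, and setting (B) shows that well-spread targets avoid this obstruction.

Definiteness is also not monotone in $n$. At $n=1$, (1) is a multiple of the classical energy distance, which is definite for $s<2$ [6]. The property can be lost at intermediate batch sizes before it returns for all large ones.

## Conclusion

On compact domains, subquadratic power costs let the minibatch Sinkhorn loss inherit the definiteness and convexity of the population divergence at a finite batch size. Sampling then changes the loss by a relative error and leaves its minimizer in place. For the quadratic cost, no batch size gives a definite loss.

**Limitations.** The constant $C(d,s)$ is not optimized, and our thresholds do not certify the batch sizes used for images. The results concern independent negative batches, converged couplings, and the drift built from $\nabla_xc$. They do not cover reusing one batch in the self term, or combining Laplacian weights with unnormalized displacements as in some experiments of [2]. Proposition 3.4 treats the mean dynamics with noise. We do not prove convergence of the noiseless flow or of network training.

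## References

1. M. Deng, H. Li, T. Li, Y. Du, K. He. Generative modeling via drifting. arXiv:2602.04770, 2026.
2. P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.
3. J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
4. J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.
5. T. Salimans, H. Zhang, A. Radford, D. Metaxas. Improving GANs using optimal transport. ICLR, 2018.
6. D. Sejdinovic, B. Sriperumbudur, A. Gretton, K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann. Statist., 2013.
7. K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. AISTATS, 2020.
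8. K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval, N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.
9. A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.
10. P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. Ann. Statist., 2025.
11. G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225, 2022.
12. H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.
13. S. Das, D. Giannakis. On harmonic Hilbert spaces on compact abelian groups. J. Fourier Anal. Appl., 2023.
14. L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
15. A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
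16. S. Chandrasekhar. *Radiative Transfer.* Oxford University Press, 1950.
17. R. Blumenthal, R. Getoor. Some theorems on stable processes. Trans. Amer. Math. Soc., 1960.
18. R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

## A A Banach Algebra of Kernels

In Appendices A–C, $0<s<2$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal A$ be the space of functions $K:\mathbb B\times\mathbb B\to\mathbb C$ for which

$$\Big|\iint K\,d\sigma\,d\sigma'\Big|\le M\|\sigma\|\|\sigma'\|$$

holds for some $M$ and all finitely supported complex measures $\sigma,\sigma'$ on $\mathbb B$. The least such $M$ is $\|K\|_{\mathcal A}$. Point evaluations are continuous, and $\mathcal A$ is complete.

Fourier inversion and Cauchy–Schwarz show that, for continuous integrable $\psi$,

$$|\hat\psi|\le Mw\quad\Longrightarrow\quad\|\psi(x-y)\|_{\mathcal A}\le CM.\tag{8}$$

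Fix a smooth $\chi$ equal to $1$ on $2\mathbb B$ and supported in $3\mathbb B$. Taking $\psi=\chi$ gives $1\in\mathcal A$, that is, $|\sigma(\mathbb B)|\le C\|\sigma\|$.

**Lemma A.1.** *Pointwise products satisfy $\|K_1K_2\|_{\mathcal A}\le C\|K_1\|_{\mathcal A}\|K_2\|_{\mathcal A}$.*

*Proof.* Let $\mathcal H$ be the Hilbert space spanned by the $\delta_x$, $x\in\mathbb B$, under $\|\cdot\|$. Then $K_i(x,y)=\langle T_i\delta_x,\delta_y\rangle$ for an operator $T_i$ of norm $\|K_i\|_{\mathcal A}$. Hence

$$(K_1K_2)(x,y)=\langle(T_1\otimes T_2)(\delta_x\otimes\delta_x),\delta_y\otimes\delta_y\rangle.$$

It remains to observe that

$$\Big\|\int\delta_x\otimes\delta_x\,d\sigma\Big\|_{\mathcal H\otimes\mathcal H}^2=\int|\hat\sigma|^2\,(w*w)\,d\xi\le C\|\sigma\|^2.$$

Here $w*w\le Cw$ because $w$ is integrable and one of $|\eta|$, $|\xi-\eta|$ is always at least $|\xi|/2$. ∎

After an equivalent renorming, $\mathcal A$ is thus a commutative unital Banach algebra.

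**Lemma A.2.** *For $|z|\le1$ and $0<r\le1$, let $e(x,y)=|z+r(x-y)|^s-|z|^s$. The kernels $e(x,y)$, $e(x,0)$ and $e(0,y)$ have $\mathcal A$-norm at most $Cr^\gamma$.*

*Proof.* Suppose $|z|\ge4r$. The function $\chi(u)(|z+ru|^s-|z|^s)$ and its derivatives up to order $d+2$ are bounded by $Cr|z|^{s-1}\le Cr^\gamma$. So (8) applies.

Suppose $|z|<4r$. Then $e(x,y)=r^s\psi(x-y+z/r)-|z|^s$ with $\psi(u)=\chi(u/3)|u|^s$. Decomposing $\psi$ into dyadic annuli gives

$$|\hat\psi(\xi)|\le C\sum_{j\ge0}2^{-j(d+s)}(1+2^{-j}|\xi|)^{-d-2}\le Cw(\xi).$$

Translation preserves this bound, so (8) applies again.

Finally, integrating $e(x,0)$ against $\sigma\otimes\sigma'$ gives $\sigma'(\mathbb B)\iint e\,d\sigma\,d\delta_0$. This bounds $e(x,0)$, and $e(0,y)$ is symmetric. ∎

## B Sinkhorn Scaling over the Algebra

### B.1 Conditioning

Choose a maximal set of points $z_j\in\Omega$ with mutual distances at least $4\ell$. Partition $\Omega$ into their Voronoi *cells* $\Omega_j$, so that

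$$\Omega\cap B(z_j,2\ell)\subset\Omega_j\subset B(z_j,4\ell).$$

Two cells are *adjacent* if their centers are within $8\ell$. If $\Omega$ is connected, so is the adjacency graph.

Let $I$ be a finite set of labels, each with a position in $\Omega$. Positions may coincide; by (2), this does not affect the entropic cost. Let $\alpha,\beta$ be probability vectors on $I$, with zero entries allowed, and let $\rho$ be their Sinkhorn density. Define the stochastic matrices

$$(Pv)_i=\sum_j\rho_{ij}\beta_jv_j,\qquad(P^*u)_j=\sum_i\rho_{ij}\alpha_iu_i,\qquad Q=P^*P.$$

Let $E$ map $v$ to the constant vector with value $\sum_j\beta_jv_j$. Then $QE=EQ=E$. The *condition number* of $(\alpha,\beta)$ is

$$\max\Big(\max_{i,j}\rho_{ij},\ \sum_{t\ge0}\|(Q-E)^t\|_{\infty\to\infty}\Big).$$

**Lemma B.1.** *The condition number is at most $2e^{2/\tau}$. If $\Omega$ is connected and $\beta$ gives mass at least $\mu>0$ to each cell, it is at most $C\mu^{-5}$.*

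*Proof.* By (2) and (3), $e^{-2/\tau}\le\rho\le e^{2/\tau}$. Hence $Q\ge e^{-2/\tau}E$ entrywise. This gives $\|(Q-E)^t\|_{\infty\to\infty}\le2(1-e^{-2/\tau})^t$ and the first bound.

For the second, (3) and $\ell^\gamma=\tau$ give $\rho(x,y')\ge\rho(x,y)/C$ whenever $|y-y'|\le16\ell$. Integrating over the cell of $y$ yields $\rho\le C/\mu$. The density of $Q$ with respect to $\beta$ is

$$Q(y,y')=\int\rho(x,y)\rho(x,y')\,d\alpha(x)\le C/\mu.$$

For $y,y'$ in equal or adjacent cells, it is at least $C^{-1}\int\rho(x,y)^2d\alpha(x)\ge C^{-1}$.

Let $\mathcal D(h)=\frac12\iint Q(y,y')(h(y)-h(y'))^2\,d\beta\,d\beta$. If $Y,Y'$ are drawn independently from $\beta$ conditioned on two equal or adjacent cells, then $\mathbb E(h(Y)-h(Y'))^2\le C\mu^{-2}\mathcal D(h)$. Any two cells are joined by a path of at most $1/\mu$ steps. Minkowski's inequality along such paths gives $\mathrm{Var}_\beta(h)\le C\mu^{-4}\mathcal D(h)$.

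Since $Q$ is positive semidefinite on $L^2(\beta)$, the norm of $Q-E$ on that space is at most $1-\mu^4/C$. Using the density bound for the last factor,

$$\|(Q-E)^t\|_{\infty\to\infty}\le\frac C\mu\,(1-\mu^4/C)^{t-1},\qquad t\ge1.$$

Summing over $t$ finishes the proof. ∎

### B.2 Holomorphic extension

We perturb the cost matrix by $e\in\mathcal A^{I\times I}$, with the maximum norm over entries. We perturb the marginals by a pair $\eta=(\eta^1,\eta^2)$ of complex zero-sum vectors, with the $\ell^1$ norm.

**Lemma B.2.** *Suppose $(\alpha,\beta)$ has condition number at most $\Lambda$. For $\delta=1/(C\Lambda^4)$, there is a holomorphic map $\mathbf O(e,\eta)\in\mathcal A$ on $\{\|e\|<\tau\delta,\ \|\eta\|_1<\delta\}$, bounded by $C$, with the following property. If $e$ is real-valued and $\alpha+\eta^1$, $\beta+\eta^2$ are probability vectors, then $\mathbf O(e,\eta)(x,y)$ is their entropic transport cost for the matrix $c_{ij}+e_{ij}(x,y)$. The constants do not depend on $I$.*

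*Proof.* Normalize the potentials of $(\alpha,\beta)$ so that $|f|,|g|\le2$. For $z=(u,v)\in\mathcal A^I\times\mathcal A^I$, with the maximum norm, let $\mathcal F(z;e,\eta)$ have components

$$\sum_j\rho_{ij}\exp(u_i+v_j-e_{ij}/\tau)(\beta_j+\eta^2_j)-1,$$

$$\sum_i\rho_{ij}\exp(u_i+v_j-e_{ij}/\tau)(\alpha_i+\eta^1_i)-1+(Ev)_j.$$

This map is entire in $(z,e/\tau,\eta)$, vanishes at the origin, and is bounded by $C\Lambda$ on the unit ball. By Cauchy's estimates, its first two derivatives are bounded by $C\Lambda$ on the ball of radius $\frac12$.

Its derivative in $z$ at the origin is $\mathcal L(u,v)=(u+Pv,\ v+P^*u+Ev)$. The equation $\mathcal L(u,v)=(\varphi,\psi)$ has the unique solution

$$v=\sum_{t\ge0}(Q-E)^t(\psi-P^*\varphi),\qquad u=\varphi-Pv.$$

A scalar matrix acts on $\mathcal A^I$ with norm at most its largest absolute row sum. Therefore $\|\mathcal L^{-1}\|\le C\Lambda$.

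The map $T(z)=z-\mathcal L^{-1}\mathcal F(z;e,\eta)$ then satisfies

$$\|T(0)\|\le C\Lambda^2\delta,\qquad\|DT(z)\|\le C\Lambda^2(\|z\|+\delta).$$

If the constant in $\delta$ is large enough, $T$ is a $\frac12$-contraction of a ball of radius $1/(C\Lambda^2)$ into itself. Its fixed point is a uniform limit of the iterates of $0$. It is therefore holomorphic in $(e,\eta)$, and real for real data.

Sum the first components of $\mathcal F=0$ against $\alpha+\eta^1$ and the second against $\beta+\eta^2$. The difference gives $Ev=0$. So at each $(x,y)$, the pair $(f+\tau u,g+\tau v)$ solves the perturbed Sinkhorn equations, and we may take

$$\mathbf O=\sum_i(f_i+\tau u_i)(\alpha_i+\eta^1_i)+\sum_j(g_j+\tau v_j)(\beta_j+\eta^2_j).\qquad∎$$

The case $e=0$ shows that, on a finite set, the cost and the potentials are smooth functions of the marginals up to the boundary of the simplex.

### B.3 Two movable samples

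Fix a finite set $Z\subset\Omega$ and a signed measure $\sigma$ on $Z$. Let $I=Z\sqcup\{\mathsf x,\mathsf y\}$. For a pair $\vartheta$ of probability vectors on $I$, let $\vartheta^{xy}$ be the pair of measures obtained by placing the label $\mathsf x$ at $x$ and the label $\mathsf y$ at $y$. Define

$$\Theta(\vartheta)=\iint\mathrm{OT}_\tau(\vartheta^{xy})\,d\sigma(x)\,d\sigma(y).$$

Derivatives of $\Theta$ are multilinear forms on zero-sum directions, normed with respect to $\ell^1$.

**Lemma B.3.** *For $j\le4$, we have $\|D^j\Theta(\vartheta)\|\le e^{C/\tau}\|\sigma\|^2$. If $\Omega$ is connected and the second component of $\vartheta$, restricted to $Z$, gives mass at least $\mu>0$ to each cell, then*

$$\|D^j\Theta(\vartheta)\|\le(2/(\mu\tau))^C\|\sigma\|^2.$$

*Proof.* Let $\Lambda$ be the relevant bound of Lemma B.1. It holds for all positions of $\mathsf x,\mathsf y$ in $\Omega$. Take $\delta$ from Lemma B.2, and choose $r=(\tau\delta/C)^{1/\gamma}$ so that the bound of Lemma A.2 is less than $\tau\delta$.

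Take a smooth partition of unity $(\chi_a)$ on $\Omega$, subordinate to at most $Cr^{-d}$ balls $B(x_a,r)$ with $x_a\in\Omega$. Choose it so that the functions $\chi_a(x_a+r\,\cdot)$ have uniformly bounded derivatives. Let $\sigma_a$ be the image of $\chi_a\sigma$ under $x\mapsto(x-x_a)/r$. By duality with $H^m$, we have $\|\sigma_a\|\le Cr^{-m}\|\sigma\|$.

Place $\mathsf x$ at $x_a+rx$ and $\mathsf y$ at $x_b+ry$, with $x,y\in\mathbb B$. The cost matrix is its value at $x=y=0$ plus a matrix $e^{ab}(x,y)$. Each entry of $e^{ab}$ is zero or a kernel from Lemma A.2, so $\|e^{ab}\|<\tau\delta$. Let $\mathbf O_{ab}$ be the map of Lemma B.2 for the positions $x_a,x_b$. Then

$$\eta\mapsto\sum_{a,b}\iint\mathbf O_{ab}(e^{ab},\eta)\,d\sigma_a\,d\sigma_b$$

is a holomorphic extension of $\Theta(\vartheta+\eta)$ to $\|\eta\|_1<\delta$. It is bounded by $Cr^{-2d-2m}\|\sigma\|^2$. Cauchy's estimates give $\|D^j\Theta(\vartheta)\|\le(C\Lambda/\tau)^C\|\sigma\|^2$, which proves both claims. ∎

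## C Proof of Theorem 3.1

In setting (A), let $L=e^{1/\tau}$ and $\mathcal R=\mathcal P(\Omega)$. In setting (B), let $L=2/(\kappa\tau)$ and $\mu=\kappa/2$, and let $\mathcal R$ consist of the probability measures giving mass at least $\mu$ to each cell. In both settings $\mathcal R$ is convex, $\mathcal Q\subset\mathcal R$, and $L\ge\max(2,1/\tau)$.

In Steps 1–3, all measures are supported on a finite set $Z$, and $\sigma$ is a difference of two probability measures.

**Step 1: Curvature of the population divergence.** Let $q_t=q_0+t\sigma$ be a segment of probability measures. We claim that $S_\tau(q_t,p)$ is convex in $t$, and that

$$\frac{d^2}{dt^2}S_\tau(q_t,p)\ge L^{-C}\|\sigma\|^2\qquad\text{whenever }q_t\in\mathcal R.\tag{9}$$

The Fourier transform of $e^{-|x|^s}$ is a multiple of the isotropic $s$-stable density. This density is continuous, positive, and asymptotic to a positive multiple of $|\xi|^{-d-s}$ [17, Theorem 2.1]. By scaling, $k(x)=e^{-|x|^s/\tau}$ satisfies

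$$L^{-C}w\le\hat k\le L^Cw.\tag{10}$$

Let $f$ be the symmetric potential of $(q_t,q_t)$ and let $a=e^{f/\tau}$. The kernel $\rho(x,y)=a(x)k(x-y)a(y)$ is positive definite. Write $|\nu|_\rho^2=\iint\rho\,d\nu\,d\nu$.

Put $h=-\partial_tf/\tau$. Differentiating (2) gives $h=\int\rho(\cdot,y)\,d\nu(y)$ with $\nu=\sigma-hq_t$. Also $|hq_t|_\rho^2\le\int h^2dq_t$, by (2) and Cauchy–Schwarz. Therefore

$$-\frac1{2\tau}\frac{d^2}{dt^2}\mathrm{OT}_\tau(q_t,q_t)=\int h\,d\sigma=|\nu|_\rho^2+\int h^2dq_t\ge|\nu|_\rho^2+|hq_t|_\rho^2\ge\tfrac12|\sigma|_\rho^2.$$

The cross term $\mathrm{OT}_\tau(q_t,p)$ is convex, so it remains to bound $|\sigma|_\rho$ from below when $q_t\in\mathcal R$.

On $\Omega$, we have $1/a=k*(aq_t)$ and, by Lemma B.1, $a(x)^2=\rho(x,x)\le L^C$. By (10), $\|k*(aq_t)\|_{H^m}\le L^C$. Since $m>d/2$, the space $H^m$ is an algebra. Duality and (10) now give

$$\|\sigma\|\le L^C\|a\sigma\|\le L^C|\sigma|_\rho,$$

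which proves (9).

**Step 2: Second derivatives of the minibatch cost.** Let $G(\alpha,\beta)=\mathbb E\,\mathrm{OT}_\tau(\hat\alpha,\hat\beta)$, and fix $\theta=(\alpha,\beta)\in\mathcal R^2$. Let each of $\partial,\partial'$ denote differentiation along $\sigma$ in one of the two arguments, possibly the same one. We will show that

$$|\partial\partial'G(\theta)-\partial\partial'\mathrm{OT}_\tau(\theta)|\le\frac{L^C}n\|\sigma\|^2\qquad\text{for }n\ge L^C.\tag{11}$$

Set $h=(\delta_{\mathsf x}-\alpha,0)$ if $\partial$ acts on the first argument, and $h=(0,\delta_{\mathsf x}-\beta)$ otherwise. Define $h'$ from $\partial'$ in the same way, with the label $\mathsf y$. Since $\sigma$ has mass zero, bilinearity gives

$$\partial\partial'\mathrm{OT}_\tau(\theta)=\Psi(\theta),\qquad\text{where }\Psi(\vartheta):=D^2\Theta(\vartheta)[h,h'].\tag{12}$$

Differentiating the product law of the $2n$ samples twice selects two sample slots and integrates them against $\sigma\otimes\sigma$. There are $\omega n^2$ choices, with $\omega=1$ for different batches and $\omega=1-1/n$ for the same batch. All choices contribute equally.

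To the remaining samples, attach independent centered vectors $\zeta_1,\dots,\zeta_{2n-2}$, each of the form $(\delta_X-\alpha,0)$ or $(0,\delta_Y-\beta)$. Put $\theta_i=\theta+\frac1n\sum_{l\le i}\zeta_l$ and $\theta_*=\theta_{2n-2}$. Then

$$\partial\partial'G(\theta)=\omega n^2\,\mathbb E\,\Theta\Big(\theta_*+\frac{h+h'}n\Big)=\omega\int_0^1\!\!\int_0^1\mathbb E\,\Psi\Big(\theta_*+\frac{th+t'h'}n\Big)\,dt\,dt'.\tag{13}$$

The second equality holds because $\Theta$ vanishes whenever one of the two extra labels carries no mass in either component. Every argument here is a pair of probability vectors: each slot holds a Dirac mass, the corresponding marginal, or a mixture of the two.

**Step 3: Replacing the samples one at a time.** Let $M$ be the maximum of $\|D^j\Theta\|$, $j\le4$, over the segments $[\theta_{i-1},\theta_i]$ and the parallelogram appearing in (13).

Since $\mathbb E[\zeta_i\mid\theta_{i-1}]=0$, Taylor's formula gives

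$$|\mathbb E\Psi(\theta_i)-\mathbb E\Psi(\theta_{i-1})|\le C\,\mathbb EM/n^2.$$

The shift $(th+t'h')/n$ and the factor $\omega$ each contribute at most $C\,\mathbb EM/n$. Hence (12) and (13) differ by at most $C\,\mathbb EM/n$.

In setting (A), Lemma B.3 gives $M\le L^C\|\sigma\|^2$ directly.

In setting (B), consider the event that the second component of every $\theta_i$ gives mass at least $3\mu/4$ to every cell. There are at most $1/\mu$ cells. By Hoeffding's inequality and a union bound, the event fails with probability at most $(2n/\mu)e^{-n\mu^2/8}$. When it holds and $n\ge8/\mu$, the cell masses remain at least $\mu/2$ on all the segments and on the parallelogram. The two bounds of Lemma B.3 give

$$\mathbb EM\le\Big(L^C+\frac{2n}\mu\,e^{-n\mu^2/8+C/\tau}\Big)\|\sigma\|^2.$$

The second term in parentheses is at most $1$ once $n$ exceeds a fixed power of $L$. This proves (11).

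**Step 4: Convexity and relative error.** Let $p,q_0,q_1\in\mathcal R$ be finitely supported, and let $\sigma=q_1-q_0$. Apply (11) at $(q_t,p)$ and $(q_t,q_t)$, and compare with (9). For $N$ a sufficiently large fixed power of $L$ and $n\ge2N$, we obtain

$$\Big|\frac{d^2}{dt^2}(S_{\tau,n}-S_\tau)(q_t,p)\Big|\le\frac Nn\,\frac{d^2}{dt^2}S_\tau(q_t,p).\tag{14}$$

This gives the first assertion of part 1. Together with (9), it also gives strong convexity of $S_{\tau,n}(\cdot,p)$ in the norm $\|\cdot\|$.

Now take $q_0=p$. Both losses vanish at $t=0$. So do their first derivatives, because $G$ and $\mathrm{OT}_\tau$ are symmetric. Integrating (14) twice gives part 2.

Every probability measure on $\Omega$ is a weak limit of finitely supported ones with the same cell masses. The functions $S_\tau$, $S_{\tau,n}$ and $\|\cdot\|$ are continuous under such limits, and no constant depends on $Z$. So parts 1 and 2 hold for all measures in $\mathcal R$.

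**Step 5: Definiteness.** Let $p\in\mathcal Q$ and $q\in\mathcal P(\Omega)$. The measure $p+t(q-p)$ lies in $\mathcal R$ for $t\le\frac12$. Integrating the bounds of Step 1 twice and approximating as above gives

$$S_\tau(q,p)\ge L^{-C}\|q-p\|^2.\tag{15}$$

This is the second inequality of part 3. If $q\in\mathcal R$, the first follows from Step 4.

Otherwise we are in setting (B), and $q(\Omega_j)<\kappa/2$ for some $j$. Take a smooth $0\le\varphi\le1$, equal to $1$ on $B(z_j,\ell)$ and supported in $B(z_j,2\ell)$, with $\|\varphi\|_{H^m}\le C\ell^{-m}$. Then $\int\varphi\,d(p-q)\ge\kappa/2$, so (15) gives $S_\tau(q,p)\ge L^{-C}$.

On the other hand, rounding to a grid of mesh $\varepsilon$ shows that $\mathbb EW_1(\hat\alpha,\alpha)\le C(\varepsilon+\varepsilon^{-d/2}n^{-1/2})$ for every $\alpha\in\mathcal P(\Omega)$. Take $\varepsilon=n^{-1/(d+2)}$. By (4),

$$|S_{\tau,n}(q,p)-S_\tau(q,p)|\le Cn^{-\gamma/(d+2)}.$$

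After enlarging the exponent in $N$, this is at most $\frac12S_\tau(q,p)$. ∎

**Proof of Remark 3.2.** Beyond symmetry and $c(x,x)=0$, the proof used only (3), Lemma A.2 and (10). The modified cost satisfies (3). Its quadratic part is smooth, so by (8) it adds $O(r)$ in Lemma A.2. It also convolves $\hat k$ with a Gaussian density of covariance $\tau^{-1}\mathrm{Id}$. This preserves (10), because $w(\xi-\eta)/w(\xi)$ lies between $w(\eta)/C$ and $C/w(\eta)$. ∎

## D Proof of Proposition 3.4

**Step 1: Solutions and dissipation.** A weak solution is a curve of probability densities with $q\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$, $\partial_tq\in L^2_{\rm loc}([0,\infty);H^1(\Omega)^*)$, and

$$\langle\partial_tq,\psi\rangle=-\int(q\nabla\phi_q+\lambda_t\nabla q)\cdot\nabla\psi\qquad\text{for all }\psi\in H^1(\Omega).$$

The map $q\mapsto\phi_q$ is bounded and Lipschitz from probability densities in $L^1$ to $W^{1,\infty}$. Existence and uniqueness therefore follow from the $L^2$ energy estimate for linear Fokker–Planck equations and Picard iteration. The same property gives $\frac d{dt}S_{\tau,n}(q_t,p)=\langle\partial_tq,\phi_q\rangle$.

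Let $\mathrm{Ent}(q)\ge0$ be the entropy relative to the uniform law on $\Omega$. Define

$$\mathcal E_t(q)=S_{\tau,n}(q,p)+\lambda_t\,\mathrm{Ent}(q),\qquad\nu_t\propto e^{-\phi_{q_t}/\lambda_t}.$$

Test the equation with $\phi_q$ and with $\log(q+\varepsilon)$, and let $\varepsilon\to0$. Since $\lambda_t$ decreases, for almost every $t$,

$$\frac d{dt}\mathcal E_t(q_t)\le-\lambda_t^2\int\Big|\nabla\log\frac{q_t}{\nu_t}\Big|^2q_t.$$

**Step 2: Comparison with a fixed density.** The uniform law on a convex body satisfies a logarithmic Sobolev inequality. Multiplying a density by $e^{-U}$ worsens the constant by at most $e^{\mathrm{osc}\,U}$ [18]. So the last integral is at least $c_\Omega e^{-2/\lambda_t}\mathrm{KL}(q_t\|\nu_t)$ for some $c_\Omega>0$.

For any $\bar q$ of finite entropy, the convexity in Theorem 3.1 gives

$$\mathcal E_t(q_t)-\mathcal E_t(\bar q)\le\lambda_t\big(\mathrm{KL}(q_t\|\nu_t)-\mathrm{KL}(\bar q\|\nu_t)\big)\le\lambda_t\,\mathrm{KL}(q_t\|\nu_t).$$

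Given $\varepsilon>0$, choose a bounded density $\bar q$ with $S_{\tau,n}(\bar q,p)<\varepsilon$. Then $\mathcal E_t(\bar q)\le\varepsilon$ for large $t$, and

$$\frac d{dt}\mathcal E_t(q_t)\le-c_\Omega\lambda_t(2+t)^{-2/3}\big(\mathcal E_t(q_t)-\varepsilon\big).$$

The coefficient has infinite integral, so $\limsup\mathcal E_t(q_t)\le\varepsilon$. Hence $S_{\tau,n}(q_t,p)\to0$, and part 3 of Theorem 3.1 gives $\|q_t-p\|\to0$. ∎

## E Proof of Proposition 4.1

**Step 1: A necessary condition.** For $n\ge2$, let

$$\Phi_n(t)=\max_P\Big(tP_{11}-\sum_{i,j}P_{ij}\log(nP_{ij})\Big),$$

where $P$ ranges over doubly stochastic $n\times n$ matrices. Then $\Phi_n(0)=0$. By symmetry, the maximizer is determined by $a=P_{11}=\Phi_n'(t)\in(0,1)$. Its cross-ratio gives

$$e^t=\frac{a(n-2+a)}{(1-a)^2}.\tag{16}$$

Thus $\Phi_n$ is real-analytic on $\mathbb R$, and $\Phi_n''>0$.

Fix $z\in\Omega$ and set $T(x,y)=c(x,z)+c(z,y)-c(x,y)$. For the batches $(x,z,\dots,z)$ and $(y,z,\dots,z)$,

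$$n\,\mathrm{OT}_\tau=c(x,z)+c(z,y)-\tau\Phi_n(T(x,y)/\tau).$$

The loss (1) is $-\frac12$ times the integral of the batch cost against $(q^{\otimes n}-p^{\otimes n})^{\otimes2}$. For $q=(1-\varepsilon)\delta_z+\varepsilon\alpha$ and $p=(1-\varepsilon)\delta_z+\varepsilon\beta$, this gives

$$S_{\tau,n}(q,p)=\frac{n\tau\varepsilon^2}2\iint\Phi_n(T/\tau)\,d(\alpha-\beta)\,d(\alpha-\beta)+O(\varepsilon^3).$$

The kernel $\Phi_n(T/\tau)$ vanishes when either argument is $z$, so the zero-mass constraint can be removed. Hence, *if $S_{\tau,n}\ge0$ on $\mathcal P(\Omega)^2$, then $\Phi_n(T/\tau)$ is positive semidefinite on $\Omega$.*

**Step 2: Part 1.** Let $z=0$ be the midpoint of the segment. If $s>2$, the matrix of $T$ at the points $\pm x$ is $|x|^s$ times a matrix with diagonal entries $2$ and off-diagonal entries $2-2^s$. This matrix is indefinite. Since $\Phi_n'(0)>0$, the matrix of $\Phi_n(T/\tau)$ is also indefinite for small $x\ne0$.

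If $s=2$, the kernel on the segment is $\Phi_n(2xy/\tau)$. Suppose it is positive semidefinite. Applying $\partial_x^j\partial_y^j$ at the origin shows that all Taylor coefficients of $\Phi_n$ are nonnegative. By Pringsheim's theorem, a finite radius of convergence would produce a singularity on the positive axis. The series therefore converges everywhere, and $\Phi_n'(t)\ge\Phi_n''(0)t$ for $t>0$. This contradicts $\Phi_n'<1$.

**Step 3: Part 2.** For $n=\lceil e^{b/\tau}\rceil$, equation (16) gives $\Phi_n'(t/\tau)\to\mathbf 1_{t>b}$ as $\tau\to0$, for every $t\ne b$. Hence $\tau\Phi_n(t/\tau)\to(t-b)_+$. If the loss were nonnegative along a sequence $\tau\to0$, then $(T-b)_+$ would be positive semidefinite on $\Omega$.

Take $z\in\partial\Omega$, and define $R$ by $2R^s=b+\delta^s$. For small $\delta$ we have $R<1$, so $\Omega$ contains a cap of the sphere $|x-z|=R$. On this cap the kernel equals $(\delta^s-|x-y|^s)_+$. Rescale by $\delta$ and let $\delta\to0$. Since $d\ge3$, it follows that $(1-|u|^s)_+$ is a positive definite function on $\mathbb R^2$.

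At a frequency of modulus $t$, its Fourier transform is $2\pi s\,t^{-2-s}\int_0^tr^sJ_1(r)\,dr$, where $J_\nu$ denotes the Bessel function. Two integrations by parts give

$$\int_0^tr^sJ_1(r)\,dr=-t^sJ_0(t)+st^{s-1}J_1(t)+s(2-s)\int_0^tr^{s-2}J_1(r)\,dr.$$

The first term oscillates with amplitude of order $t^{s-1/2}$, and the others are $o(t^{s-1/2})$. So the transform changes sign, a contradiction. ∎

## F Proof of Theorem 3.5

**Step 1: Factorization.** Put $u=e^{2x/\tau}$ and $v=e^{2y/\tau}$, so that

$$c=\tau\log(u+v)-x-y-\tau\log2.$$

Regard $\alpha,\beta$ as measures on $(0,\infty)$. The Sinkhorn density has the form $a(u)b(v)/(u+v)$. The entropic cost associated with the term $\tau\log(u+v)$ is $\tau(\int\log a\,d\alpha+\int\log b\,d\beta)$. Define

$$A(z)=\int\frac{a(u)\,d\alpha(u)}{u-z},\qquad B(z)=\int\frac{b(v)\,d\beta(v)}{v+z}.$$

The Sinkhorn equations say that $a(u)B(u)=1$ and $b(v)A(-v)=1$. Since

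$$\frac1{(u-z)(v+z)}=\frac1{u+v}\Big(\frac1{u-z}+\frac1{v+z}\Big),$$

they imply

$$A(z)B(z)=\int\frac{d\alpha(u)}{u-z}+\int\frac{d\beta(v)}{v+z}=:R(z).$$

The right side involves only the marginals, and $R(i\xi)=M_\alpha(\xi)+\overline{M_\beta(\xi)}$.

**Step 2: The cost.** The function $B$ has positive real part on the closed right half-plane, and $A$ has positive real part on the closed left half-plane. So $\log R=\log A+\log B$ on the imaginary axis, with principal branches. At infinity, $R=O(|z|^{-2})$, while $\log A$ and $\log B$ are $O(\log|z|)$ in their half-planes.

Deform the imaginary axis into a clockwise loop around the support of $\alpha$. Cauchy's formula gives

$$\frac1{2\pi}\int_{\mathbb R}(R\log B)(i\xi)\,d\xi=\int\log B\,d\alpha=-\int\log a\,d\alpha.$$

Closing the contour on the left shows likewise that the corresponding integral of $R\log A$ equals $-\int\log b\,d\beta$. Adding the two identities proves (6).

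**Step 3: The Hilbert embedding.** Let $\Xi(z)=z\log z$, so that $\Xi''(z)=\int_0^\infty e^{-rz}dr$ for $\operatorname{Re}z>0$. For $z_0,z_1$ in that half-plane, let $z_t=z_0+t(z_1-z_0)$. Integrating $\partial_t\partial_{t'}\Xi(z_t+\bar z_{t'})$ over the unit square gives

$$\Xi(z_0+\bar z_0)+\Xi(z_1+\bar z_1)-\Xi(z_0+\bar z_1)-\Xi(z_1+\bar z_0)=\int_0^\infty|e^{-rz_0}-e^{-rz_1}|^2\,\frac{dr}{r^2}.$$

With (6) and the symmetry of $\mathrm{OT}_\tau$, this yields

$$S_\tau(\alpha,\beta)=\frac\tau{4\pi}\int_{\mathbb R}\int_0^\infty|e^{-rM_\alpha(\xi)}-e^{-rM_\beta(\xi)}|^2\,\frac{dr}{r^2}\,d\xi.$$

This is a squared Hilbert distance. It separates measures because $M_\alpha$ is a Stieltjes transform, which determines $\alpha$.

**Step 4: Minibatches.** Formula (1) is unchanged when $\mathrm{OT}_\tau$ is replaced by $S_\tau$, since the added self terms cancel. For independent complex random variables $U,W$ with independent copies $U',W'$,

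$$\mathbb E|U-W|^2-\tfrac12\mathbb E|U-U'|^2-\tfrac12\mathbb E|W-W'|^2=|\mathbb EU-\mathbb EW|^2.$$

Applying this at each $(r,\xi)$ gives (7).

If (7) vanishes, then by continuity $\mathbb Ee^{-rM_{\hat q}}=\mathbb Ee^{-rM_{\hat p}}$ for all $r$ and $\xi$. Differentiating at $r=0$ gives $M_q=M_p$, and hence $q=p$. ∎
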